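\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cT}{{\mathcal T}}

\title{On the number of lifting variables\\ for plane quartics and curves of higher degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We count the lifting variables needed in a semidefinite representation of the closed convex hull of a real algebraic plane curve. For quartics, Henrion obtained 12 lifting variables under a non-negativity condition, and 2 for rational curves. We prove that one lifting variable suffices for every quartic, including singular, reducible and unbounded ones. This is optimal. For curves of degree $d$, we prove that the number needed in the worst case is $(2+o(1))\log_2 d$.
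\end{abstract}

\begin{center}\small
{\bf Keywords}\\[1em]
linear matrix inequalities; lifting variables; algebraic plane curves
\end{center}

\section{Introduction}

Semidefinite programming applies to a convex set once it is written as a projection of a spectrahedron, the solution set of a linear matrix inequality (LMI) \cite{bn}. The variables eliminated by the projection are called lifting variables, or liftings. The plane sets which need no lifting are characterized in \cite{hv}. This paper asks how many liftings the other ones need.

For a closed convex semialgebraic set $\cP\subset\R^2$, let $m(\cP)$ be the least $m$ such that
\[
\cP=\{x\in\R^2 :\: \exists\, y\in\R^m :\: A(x,y)\succeq 0\}
\]
for a real symmetric matrix $A$, of any size, depending affinely on $(x,y)$. Our main concern is the case
\[
\cP=\overline{\mathrm{conv}}\:\cC,\qquad \cC=\{x\in\R^2 :\: p(x)=0\},
\]
where $p$ is a non-zero real polynomial.

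For quartics, Henrion \cite{he} gave conditions under which the first relaxation of Lasserre \cite{l} is exact, so that $m(\cP)\le 12$, and examples in which no relaxation is exact. He also obtained $m(\cP)\le 2$ for rationally parametrized quartics, and raised the problem of minimizing the number of liftings. Scheiderer \cite{s18,s21} later proved that $m(\cP)$ is always finite, without bounding it in terms of the degree.

We show that $m(\cP)\le1$ for all quartics (Theorem \ref{quartic}), and that the worst case in degree $d$ is $(2+o(1))\log_2d$ (Theorem \ref{degree}). Our constructions give no bound on the size of $A$.

If $\cP$ has empty interior or contains a line, it is a polyhedron and $m(\cP)=0$. Otherwise a projective transformation makes it compact, see the appendix. So in the proofs we assume that $\cP$ is compact with non-empty interior.

\section{Half-branches}\label{half}

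Near each of its points $o$, the boundary $\partial\cP$ consists of two half-branches with different half-tangents. Each is straight or curved. For a curved one, Puiseux's theorem gives {\em adapted} affine coordinates in which $o=0$, $x_2\ge0$ on $\cP$, and the half-branch is
\begin{equation}\label{puiseux}
\gamma(t)=(t^\mu e(t),\:t^\nu),\qquad t\ge0 \mbox{ small}.
\end{equation}
Here $1\le\mu<\nu$ are integers, $e$ is analytic and algebraic, $e(0)>0$, and $\gamma$ is injective for small complex $t$. Letting $t$ take both signs gives the whole {\em branch}.

We call $(\mu,\nu)$ the {\em type} of the half-branch. It is a projective invariant. Since $\nu$ is the intersection number of the branch with its tangent, it is at most the degree of the irreducible curve containing the branch. Type $(1,2)$ means that the branch is regular with non-zero curvature. Only finitely many curved half-branches have another type.

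For small $s>0$, let $f_s$ be the affine function, with coefficient 1 at $x_2$, which defines the tangent at $\gamma(s)$. It is non-negative on $\cP$.

The extreme points of $\cP$ form a compact semialgebraic set of dimension at most one. Let $Z\subset\R^3$ be the graph of a continuous semialgebraic function on this set. We say that a curved half-branch is {\em cut out over $Z$} if there is a spectrahedron in $\R^3$ which contains $Z$ and on which $f_s\ge0$ for all small $s>0$.

\begin{lemma}\label{cover}
If all curved half-branches are cut out over the same $Z$, then $m(\cP)\le1$.
\end{lemma}

{\bf Proof:}
By compactness of $\partial\cP$, finitely many of these spectrahedra, together with the inequalities of the edges, enforce the tangent inequalities at all but finitely many boundary points. These inequalities define $\cP$. Indeed, the segments from an exterior point to the interior points cross $\partial\cP$ at infinitely many points, and a supporting line at any of them cuts off the exterior point. So the intersection of our constraints projects into $\cP$. It is convex and contains $Z$, so it projects onto $\cP$. $\Box$

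\section{LMIs from secants}\label{secants}

Fix a half-branch with $\mu=1$. After scaling and reparametrizing, it reads $(s,\varphi(s))$ with $\varphi(s)=s^\nu+\cdots$. Write $\xi=(x_1,x_2,y)$. We make two assumptions:
\begin{itemize}
\item the lift $\Gamma(s)\in Z$ of the half-branch extends analytically through $s=0$;
\item $Z$ lies in a solid ellipsoid $\{\rho\ge0\}$, and $\rho(\Gamma(s))=0$.
\end{itemize}
Scale $\rho$ so that its quadratic part is $-\xi^TM\xi$ with $M\succeq I$. With brackets denoting divided differences, let
\begin{align*}
L_\xi(s,u)&=x_2-\varphi(s)-\varphi[s,u](x_1-s),\\
Q_\xi(s,u)&=\rho(\xi)+(\xi-\Gamma(s))^TM(\xi-\Gamma(u)).
\end{align*}
Both are symmetric in $(s,u)$ and affine in $\xi$. The first defines a secant, and $L_\xi(s,s)=f_s(x)$. With $J(s,u,t)=\Gamma[s,t]^TM\,\Gamma[u,t]$ we have
\begin{equation}\label{onarc}
L_{\Gamma(t)}=(t-s)(t-u)\,\varphi[s,u,t],\qquad
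Q_{\Gamma(t)}=(t-s)(t-u)\,J(s,u,t).
\end{equation}

The components of $\Gamma$ generate the coordinate ring $\R[\Gamma]$ of an irreducible curve $X\subset\R^3$. Let $\cO$ be the ring of those fractions of elements of $\R[\Gamma]$ which are analytic at $s=0$. We write $\cO\otimes\cO$ for the finite sums of products $v(s)v'(u)$ with $v,v'\in\cO$.

\begin{lemma}\label{kernel}
Let $b\in\cO\otimes\cO$ be symmetric, with $b(s,s)<0$ for small $s>0$. Suppose there is $C\ge1$ such that for every $\xi\in Z$ we can write
\begin{equation}\label{factor}
L_\xi+b\,Q_\xi=g(s)^TH(s,u)\,g(u),\qquad H(0,0)\succeq I/C.
\end{equation}
Here $g$, a vector of length one or two, and $H(s,u)=H(u,s)^T$ are real power series depending on $\xi$, holomorphic and bounded by $C$ for $|s|,|u|\le1/C$. Then the half-branch is cut out over $Z$.
\end{lemma}

{\bf Proof:}
For a symmetric power series $B(s,u)$, write $B\succeq0$ if its matrix of Taylor coefficients is positive semidefinite. If
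\begin{equation}\label{finite}
B_\xi(s,u)=\sum_{i,j}v_i(s)v_j(u)A_{ij}(\xi)
\end{equation}
with finitely many linearly independent $v_i\in\cO$ and affine $A_{ij}$, then $B_\xi\succeq0$ is equivalent to the LMI $A(\xi)\succeq0$. This LMI implies $B_\xi(s,s)\ge0$ on an interval around $0$ independent of $\xi$. We build such an LMI in five steps.

{\em Step 1: clearing denominators.}
Let $P(s,Y)$ be the minimal polynomial of $\varphi$, and let $k$ be the order of $P_Y(s,\varphi(s))$. Write $\varphi=\varphi_0+s^{k+1}\psi$ with $\varphi_0$ a polynomial and $\psi\in\cO$. By Taylor's formula, $\Psi(s,Y)=s^{-2k-1}P(s,\varphi_0+s^{k+1}Y)$ is a polynomial with $\Psi(s,\psi)=0$ and $\Psi_Y(0,\psi(0))\ne0$. Hence
\[
0=\Psi(s,\psi(s))-\Psi(u,\psi(u))=(s-u)\Psi_1+(\psi(s)-\psi(u))\Psi_2
\]
with $\Psi_1,\Psi_2\in\cO\otimes\cO$ and $\Psi_2(0,0)\ne0$. Put $D=\Psi_2(s,u)\Psi_2(u,s)$. Then $D(0,0)>0$ and $D\varphi[s,u]\in\cO\otimes\cO$. So $B_\xi=D(L_\xi+bQ_\xi)$ has the form (\ref{finite}), and (\ref{onarc}) with $t=s$ gives
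\begin{equation}\label{null}
\sum_iv_i(s)A_{ij}(\Gamma(s))=0\quad\mbox{for all }j.
\end{equation}
Absorbing $D$ into $H$ and increasing $C$, we have $B_\xi=g^THg$.

{\em Step 2: positivity up to a tail.}
Write $H=\sum H_{ij}(\Lambda s)^i(\Lambda u)^j$. By Cauchy's estimates we can fix $\Lambda$ so large that $\sum_{(i,j)\ne(0,0)}\|H_{ij}\|\le1/C$ for all $\xi\in Z$. For a large integer $N$, let $w=\sum_{k<N}(\Lambda^2su)^k$. In the variables $\Lambda s,\Lambda u$, the coefficient matrix of $wH_{00}+\sum_{k\ge N}(\Lambda^2su)^kI$ is block diagonal and at least $I/C$. The term $H_{ij}$ of $wH$ perturbs it by an operator of norm $\|H_{ij}\|$, so the sum is still positive semidefinite. Multiplying by $g$ on both sides, we get
\begin{equation}\label{tail}
wB_\xi+\sum_{k\ge N}(\Lambda^2su)^k\,g(s)^Tg(u)\succeq0.
\end{equation}

{\em Step 3: a tail of finite rank.}
Let $V\subset\cO$ be the span of the $s^kv_i$ with $k<N$. Choose a polynomial $G$, independent of $N$, which vanishes on $Z\setminus X$ and at the isolated points of $Z$, but not identically on $X$. It exists because $\dim Z\le1$.

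If $G(\xi)=0$, let $V_\xi=V$. The other points of $Z$ lie on $X$ and are not isolated in $Z$. Since an LMI is a closed condition, we may ignore finitely many of them. So we may assume that any given finite set of rational functions on $X$ is regular at $\xi$. For these points let $V_\xi=\{v\in V:v(\xi)=0\}$. In both cases $wB_\xi\in V_\xi\otimes V_\xi$, by (\ref{null}) and symmetry.

Define $\Phi:\ell^2\to\R[[s]]$ by $\Phi(a)=\sum_{k\ge N}(\Lambda s)^ka_k^Tg(s)$. Inequality (\ref{tail}) says that
\[
(\ell\otimes\ell)(wB_\xi)+\|\Phi^*\ell\|^2\ge0
\]
for every finite linear combination $\ell$ of Taylor coefficients. Adding to $\ell$ a functional $\ell'$ of the same kind which vanishes on $V_\xi$ does not change the first term. The orthogonal complement of the vectors $\Phi^*\ell'$ is $\Phi^{-1}(V_\xi)$. So taking the infimum over $\ell'$ replaces $\Phi^*\ell$ by its projection onto $\Phi^{-1}(V_\xi)$. Let $q_i\in V_\xi$ be the images of an orthonormal basis of $\Phi^{-1}(V_\xi)\cap(\ker\Phi)^\perp$. We obtain
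\begin{equation}\label{short}
wB_\xi+\sum_iq_i(s)q_i(u)\succeq0.
\end{equation}
There are at most $\dim V$ functions $q_i$, and they are divisible by $s^N$. Each of their Taylor coefficients is bounded independently of $\xi$, so they stay in a bounded subset of $V$.

{\em Step 4: absorbing the tail.}
The valuation ring $\cO$ is a localization of the normalization of $\R[\Gamma]$. Thus any finitely many elements of $\cO$ can be multiplied into the normalization by a unit of $\cO$, and then into $\R[\Gamma]$ by a fixed non-zero element of the conductor. This gives a non-zero $c\in\cO$, whose order is independent of $N$, such that
\[
c\,s^{-N}q=F_q(\Gamma)\quad\mbox{for all } q\in V\cap s^N\cO,
\]
with a polynomial $F_q$ depending linearly on $q$.

In both cases of Step 3, the polynomial $GF_{q_i}$ vanishes at $\xi$. Expand it around $\xi$ and put $\theta=s^N/(c\,G(\Gamma))$. We find that $q_i$ is a linear combination of the series
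\[
\theta\,\Gamma^\alpha\,(\xi_j-\Gamma_j),\qquad |\alpha|\le r,\quad j=1,2,3,
\]
where $r$ and the coefficients are bounded independently of $\xi$. Since $\rho(\xi)\ge0$ and $M\succeq I$, the Cauchy--Schwarz inequality gives $\sum_iq_i(s)q_i(u)\preceq b'Q_\xi$, where
\[
b'=C'\,\theta(s)\theta(u)\sum_{|\alpha|\le r}\Gamma(s)^\alpha\Gamma(u)^\alpha
\]
and $C'$ does not depend on $\xi$. The order of $\theta$ is $N$ minus a constant.

{\em Step 5: the LMI.}
Take $N$ so large that $b'(s,s)$ has higher order than $b(s,s)$. By (\ref{short}), the LMI $wB_\xi+b'Q_\xi\succeq0$ holds on $Z$. On the diagonal $u=s$ it implies
\[
wD\,f_s(x)+(wDb+b')\,Q_\xi(s,s)\ge0.
\]
For small $s>0$ we have $wD>0$ and $wDb+b'<0$. Moreover $Q_\xi(s,s)\ge0$ on the ellipsoid, which is a spectrahedron. So $f_s\ge0$ on the intersection of these two spectrahedra. $\Box$

\section{Exactness with one lifting}

We keep the assumptions of Section \ref{secants}. The set $Z_0=Z\cap\{x_2=0\}$ contains $\xi^0=\Gamma(0)$. If $\cP$ has an edge on the line $x_2=0$, then $Z_0$ also contains the point $\xi^1$ above the other end $(-a,0)$ of this edge, where $a>0$. It contains no further point.

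\begin{lemma}\label{cases}
The half-branch is cut out over $Z$ in each of the following cases.
\begin{itemize}
\item[(a)] $Z_0=\{\xi^0\}$, $\nu\in\{2,4\}$, and near $\xi^0$ the set $Z$ is the whole branch $\Gamma$.
\item[(b)] $Z_0=\{\xi^0\}$, $\nu=2$, and there is $\lambda>0$ such that
\[
\|\xi-\xi^0\|^2=O(x_2),\qquad x_1+\lambda\rho(\xi)=o(\sqrt{x_2})
\]
as $\xi\to\xi^0$ in $Z$ outside the lifted half-branch.
\item[(c)] $Z_0=\{\xi^0,\xi^1\}$, $\nu=2$, and $\|\xi-\xi^1\|^2=O(x_2)$ as $\xi\to\xi^1$ in $Z$.
\end{itemize}
\end{lemma}

{\bf Proof:}
We verify (\ref{factor}) for $R_\xi=L_\xi+bQ_\xi$, always with $b(0,0)=0$. Then $R_\xi(0,0)=x_2$, so outside any neighborhood of $Z_0$ we can take $g=1$.

If $\nu=2$ and $\xi=\Gamma(t)$ with $t$ small, (\ref{onarc}) lets us take $g=t-s$ and $H=\varphi[s,u,t]+bJ$. With $b=-(s+u)$, this settles (a) for $\nu=2$.

For (a) with $\nu=4$, let $J_0=J(0,0,0)>0$ and
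\[
b=\beta(s)+\beta(u)+\frac{su}{2J_0},\qquad
\beta(s)=-\frac{\varphi[s,0,0]}{J(s,0,0)}=-\frac{s^2}{J_0}+\cdots\in\cO.
\]
Then $b(s,s)<0$ for small $s>0$. The series $\varphi[s,u,t]+bJ$ vanishes on the $s$-axis and on the $u$-axis, and its lowest terms are $t^2+t(s+u)+\frac32su$. Each of its monomials is therefore divisible by $t^2$, $ts$, $tu$ or $su$. This gives (\ref{factor}) with $g=(t-s)(t,\,s)^T$ and a matrix $H$, analytic in $(s,u,t)$, whose value at the origin is $\left[\begin{smallmatrix}1&1\\1&3/2\end{smallmatrix}\right]\succ0$.

It remains to treat the points near $\xi^*=\xi^0$ outside the half-branch in case (b), and the points near $\xi^*=\xi^1$ in case (c). Expand
\[
R_\xi=x_2+sR_1(s)+uR_1(u)+su\,R_2(s,u),
\]
where $R_1,R_2$ are affine in $\xi$. We shall have $R_1\equiv0$ at $\xi^*$, hence $R_1=O(\sqrt{x_2})$ uniformly in $s$. For $\xi\ne\xi^*$ take
\[
g=\begin{bmatrix}\sqrt{x_2}\\ s\end{bmatrix},\qquad
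H=\begin{bmatrix}1&R_1(u)/\sqrt{x_2}\\ R_1(s)/\sqrt{x_2}&R_2(s,u)\end{bmatrix},
\]
and at $\xi^*$ take $g=s$, $H=R_2$. These are bounded, so only the uniform positivity of $H(0,0)$ is left to check.

In case (b), let $b=-\lambda(s+u)$. By (\ref{onarc}), $R_1\equiv0$ and $R_2(0,0)=1$ at $\xi^0$. Moreover
\[
R_1(0)=-x_1-\lambda\rho(\xi)+O(\|\xi-\xi^0\|^2)=o(\sqrt{x_2}),
\]
so $H(0,0)\to I$.

In case (c), let
\[
b=\beta(s)+\beta(u)+\lambda su,\qquad
\beta(s)=-\frac{L_{\xi^1}(s,0)}{Q_{\xi^1}(s,0)}=-\frac{a\,s}{Q_{\xi^1}(0,0)}+\cdots\in\cO.
\]
Since $Q_{\xi^1}(0,0)>0$, we have $b(s,s)<0$ for small $s>0$, whatever the constant $\lambda$. The series $R_1$ vanishes at $\xi^1$ and does not depend on $\lambda$. The number $R_2(0,0)$ is $\lambda Q_\xi(0,0)$ plus a term independent of $\lambda$. A large $\lambda$ makes $H(0,0)$ uniformly positive near $\xi^1$. $\Box$

\medskip
The next statement holds in any degree. It allows edges, corners, and tangential junctions of different curves.

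\begin{lemma}\label{regular}
Suppose that every curved half-branch of $\partial\cP$ either has type $(1,2)$, or has type $(1,4)$ with its whole branch in $\partial\cP$. Then $m(\cP)\le1$, and the lifting can be chosen continuous on the extreme points.
\end{lemma}

{\bf Proof:}
Cut $\partial\cP$ into edges and curved regular analytic arcs $\alpha_1,\ldots,\alpha_n$. Use at least three cutting points, all extreme and none of type $(1,4)$. The chord of $\alpha_i$ then meets the interior of $\cP$, so it is transversal to $\alpha_i$ at both ends. Let $l_i$ be an affine function which vanishes on this chord and is positive inside $\alpha_i$. It is non-positive on the rest of $\partial\cP$, so $l=\max(0,l_1,\ldots,l_n)$ equals $l_i$ on $\alpha_i$.

Put $r(x)=\sqrt{r_0^2-\|x\|^2}$ with $r_0$ large. Let $Z$ be the graph of the Lipschitz function $y=l-r$ over the extreme points. On $Z$,
\[
\rho_i:=r_0^2-\|x\|^2-(y-l_i(x))^2=(l-l_i)(2r-l+l_i)\ge0,
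\]
with equality above $\alpha_i$. So every half-branch of $\alpha_i$ satisfies the assumptions of Section \ref{secants} for the ellipsoid $\{\rho_i\ge0\}$. Let $o$ be its origin, and use adapted coordinates.

If $o$ is inside $\alpha_i$, Lemma \ref{cases}(a) applies. If the tangent at $o$ contains an edge, (c) applies, since a curved half-branch at the other end of the edge must have type $(1,2)$. If $o$ is a corner, then $\|x\|=O(x_2)$ on the other half-branch, and (b) applies with any $\lambda>0$.

In the remaining case, another arc $\alpha_j$ leaves $o$ tangentially, with $x_1<0$ and $x_1^2=O(x_2)$. Along it, $l-l_i=l_j-l_i\sim c|x_1|$ with $c>0$, by transversality. Hence $\rho_i\sim-x_1/\lambda$ for some $\lambda>0$, and (b) applies. We conclude by Lemma \ref{cover}. $\Box$

\begin{theorem}\label{quartic}
For every non-zero real polynomial $p$ of degree at most four, the set $\cP=\overline{\mathrm{conv}}\:\cC$ has a semidefinite representation with at most one lifting variable.
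\end{theorem}

{\bf Proof:}
We take $p$ square-free. By the appendix, we may assume that $\cC$ is compact and contains all non-isolated real points of the projective curve.

A curved half-branch of $\partial\cP$ consists of extreme points, so it lies in $\cC$, and then its whole branch does. Since $x_2\ge0$ on $\cC$, the exponent $\nu$ in (\ref{puiseux}) is even. The possible types are therefore
\[
(1,2),\quad(1,4),\quad(2,4),\quad(3,4).
\]
If $\nu=4$, then $p$ is an irreducible quartic. By B\'ezout's theorem, the line $x_2=0$ then meets the complex projective curve only at $o$, and no other branch, real or complex, passes through $o$.

In particular, for type $(1,4)$ the curve $\cC$ is a convex graph near $o$, and $x_2$ is bounded away from zero on the rest of $\cC$. So the whole branch lies in $\partial\cP$. If only the first two types occur, Lemma \ref{regular} applies. For the other two we use homogeneous coordinates $(x_0,x_1,x_2)$ and the cone over $\cP$.

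{\em Type $(3,4)$.}
The point $o=(1,0,0)$ is a triple point with tangent cone $x_2^3$. The curve reads $x_0x_2^3=h(x_1,x_2)$, where $h$ is a quartic form with $h(1,0)>0$. A linear change of coordinates fixing $o$ and $x_2$ turns this into
\[
x_0x_2^3=x_1^4+a\,x_1^2x_2^2.
\]
The cone over $\cP$ is generated by $(1,0,0)$ and the points $(\tau^4+a\tau^2,\tau,1)$, $\tau\in\R$. It is represented by
\[
\begin{bmatrix}x_2&x_1\\x_1&y\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}x_2&y\\y&x_0-ay\end{bmatrix}\succeq0.
\]
Indeed, the generators are feasible. A feasible point with $x_2=0$ is a non-negative multiple of $(1,0,0)$. A feasible point with $x_2=1$ is such a multiple plus a convex combination of the generators with $\tau=\pm\sqrt y$.

{\em Type $(2,4)$.}
Now $o$ is a double point with tangent cone $x_2^2$ and a single branch. So the terms of $p$ in $x_2^2$, $x_1^2x_2$, $x_1^4$ form a perfect square up to a constant, which we scale to $(x_2-x_1^2)^2$. After adding a linear form in $x_1,x_2$ to $x_0$, the curve reads
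\[
(x_0x_2-x_1^2)^2=x_2\,(c_3x_1^3+c_2x_1^2x_2+c_1x_1x_2^2+c_0x_2^3).
\]
We lift it by $y=x_1^2/x_2$. This function is analytic away from $o$, and on the branch at $o$ it is positive and analytic in $t$. Put $z=x_0-y$. On the lifted curve, $x_2+y>0$ and the quadratic forms
\[
\rho_1=x_2y-x_1^2,\qquad
\rho_2=c_3x_1y+c_2x_1^2+c_1x_1x_2+c_0x_2^2-z^2
\]
vanish. For small $\eta>0$, the form $\rho=\rho_1+\eta\rho_2$ has signature $(1,3)$ and is negative definite on $x_2+y=0$. Thus $\{\rho\ge0,\ x_2+y\ge0\}$ is a cone over an ellipsoid. It meets the $y$-axis only at the origin, since $\rho=-\eta y^2$ there. Hence some linear form in $(x_0,x_1,x_2)$ is positive on this cone minus the origin. We work in the chart where this form equals 1. The lifted extreme points then form a set $Z$ on the boundary of an ellipsoid.

We first cut out the half-branch at $o$. On its branch, $v=x_1/y$ has order two, $x_2/y=v^2$, and
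\[
(z/y)^2=c_3v+c_2v^2+c_1v^3+c_0v^4.
\]
The lowest non-zero term on the right has odd degree. Otherwise $z/y$ would be a power series in $v$, and $\gamma$ would not be injective. So $z$ has order one if $c_3\ne0$, and order three if $c_3=0$. In both cases
\[
\partial\rho/\partial y=x_2+\eta(c_3x_1+2z)
\]
has odd order, so it is negative on one half of the branch. On that half, $\partial\rho_1/\partial y=x_2>0$. At each of its points, a positive combination of the differentials of $\rho$ and $\rho_1$ is therefore independent of $y$.

Both differentials vanish at the point in question. Both are non-negative on the intersection of the ellipsoid with $\left[\begin{smallmatrix}x_2&x_1\\x_1&y\end{smallmatrix}\right]\succeq0$, a spectrahedron containing $Z$. The differential of $\rho_1$ does not vanish on all of $Z$, since $\cP$ is not contained in a line. So their combination defines a supporting line of $\cP$, and this half of the branch lies in $\partial\cP$ and is cut out over $Z$. The other half has the same half-tangent, so it is not in $\partial\cP$.

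Consider now the other curved half-branches. The delta invariants of an irreducible quartic sum to at most three, and that of $o$ is at least two. So the only other possible singularity is a node or an ordinary cusp. The remaining half-branches thus have type $(1,2)$ or $(1,4)$, and no two distinct branches are tangent. Their origins are not corners, since their whole regular branches lie in $\cP$. Each of them is therefore continued in $\partial\cP$ by its own branch or by a tangent edge.

In the first case Lemma \ref{cases}(a) applies. In the second case, a curved half-branch at the other end of the edge either has type $(1,2)$, or is the one at $o$, whose tangent contains no edge. Either way its lift is analytic in $t$, and the equation of the edge has order at most two in $t$. So Lemma \ref{cases}(c) applies, and Lemma \ref{cover} ends the proof. $\Box$

\section{Examples}

The following curves are taken from \cite{he}.

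\subsection{Egg and lemniscate}

Both are modeled with 12 liftings in \cite{he}. For the egg $p=1-8x_1^2-(x_1^2-x_2)^2$, one lifting is explicit:
\[
y\ge x_1^2,\qquad 1-8y-(y-x_2)^2\ge0.
\]
These convex quadratic constraints are LMIs. They force $x_2\le9/8$, and then the last expression decreases in $y\ge0$. So their projection is the compact set $\{p\ge0\}$, which is therefore $\cP$.

For the lemniscate $p=x_1^2-x_2^2-(x_1^2+x_2^2)^2$, take
\[
y\ge x_1^2+x_2^2,\qquad y-y^2\ge2x_2^2.
\]
The projection contains $\cC$. At the ends of each of its horizontal sections both constraints are active, so these ends lie on $\cC$.

\subsection{Bean and water drop}

For the bean $p=x_1(x_1^2+x_2^2)-x_1^4-x_1^2x_2^2-x_2^4$ and the water drop $p=-x_1^2-x_2^3-(x_1^2+x_2^2)^2$, a singular point on $\partial\cP$ prevents every Lasserre relaxation from being exact \cite{he}. Neither singularity affects Lemma \ref{regular}. The triple point of the bean has a single real branch, of type $(1,2)$. The cusp of the water drop is a corner between two edges.

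\subsection{Fermat}

The quartic $p=1-x_1^4-x_2^4$ is modeled with two liftings in \cite{he}. Its four flat points have type $(1,4)$, and Lemma \ref{regular} gives one lifting. Its convex hull is not a spectrahedron \cite{hv}, so Theorem \ref{quartic} is optimal.

\section{Curves of higher degree}

Let $m_d$ be the supremum of $m(\overline{\mathrm{conv}}\:\cC)$ over all plane curves of degree at most $d$.

\begin{theorem}\label{degree}
As $d\to\infty$,
\[
2\log_2d-O(1)\;\le\;m_d\;\le\;2\log_2d+O\!\left(\frac{\log d}{\log\log d}\right).
\]
The upper bound holds for every closed convex semialgebraic plane set whose boundary lies on finitely many curves, each of degree at most $d$.
\end{theorem}

Both bounds use a variant of Reznick's mediated sets \cite{r}. A {\em scheme} on $[0,\nu]$ is a finite set of nodes $i$ with labels $a_i\in[0,\nu]$, not necessarily distinct. Two nodes are terminal, with labels $0$ and $\nu$. Every other node, called inner, has two successors $i^-,i^+$ with
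\begin{equation}\label{average}
2a_i=a_{i^-}+a_{i^+}.
\end{equation}
We require that a terminal node can be reached from every node.

Give the two successors of each inner node positive weights with sum 1, and let $T$ be the resulting transition matrix between inner nodes. Its spectral radius is less than 1. So $(I-T)^{-1}=\sum T^k$ is non-negative, and its $(i,j)$ entry is positive if $j$ can be reached from $i$.

\subsection{Upper bound}

Call $i$ a {\em unit node} if $a_{i^\pm}=a_i\pm1$.

\begin{lemma}\label{scheme}
For integers $0<\mu<\nu\le d$ there is a scheme on $[0,\nu]$ with at most $\log_2d+O(\log d/\log\log d)$ nodes, in which a unit node can be reached from a node labeled $\mu$.
\end{lemma}

{\bf Proof:}
For bounded $\nu$, take all integers $a\in[0,\nu]$, with successors $a\pm1$. So let $\nu$ be large. By the symmetry $a\mapsto\nu-a$, assume $\mu\le\nu/2$. Let $n=\lfloor\log_2\nu\rfloor-1$. Create nodes $1,2,4,\ldots,2^n$, and for $j<n$ give $2^j$ the successors $0$ and $2^{j+1}$. Then 1 is a unit node. Create also a node $\mu$. We must find successors for $a=\mu$ and for $a=2^n$, both at most $\nu/2$.

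A convex combination of existing labels with dyadic weights can be created as follows. Split the weights into powers of two, and repeatedly replace two terms of smallest weight by their midpoint. This takes fewer new nodes than there are binary ones in the weights.

We group digits as in Yao's method \cite{y}. Let $w=\lfloor\frac12\log_2n\rfloor$, $k=\lfloor n/w\rfloor$, $h_1=2w+2$, $h_2=\lceil\log_2(k+1)\rceil$ and $h=h_1+h_2$. Write
\[
2a=\theta\nu+2^{-h}R,\qquad \theta\in2^{-h}{\mathbb Z}\cap[0,1),\quad R\in\{1,\ldots,\nu\}.
\]
Expanding $R-1$ in base $2^w$ gives $R=\sum_{j=0}^kr_j2^{wj}$ with integers $0\le r_j\le2^{w+1}$ and $r_0\ge1$. Create $\theta\nu$, then the nodes
\[
b_r=2^{-h_2}\sum_{j:\,r_j=r}2^{wj}\quad(1\le r\le2^{w+1}),
\qquad 2^{-h}R=\sum_r2^{-h_1}r\,b_r,
\]
putting the unused weight on the terminal node $0$. This takes $k+O(2^wh)=O(n/\log n)$ nodes. Give $a$ the successors $\theta\nu$ and $2^{-h}R$. The first leads to a terminal node, and the second leads to the node 1 because $r_0\ge1$. $\Box$

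\begin{lemma}\label{local}
Consider a half-branch (\ref{puiseux}) and a scheme as in Lemma \ref{scheme}, with $k$ nodes. There are a spectrahedron $S\subset\R^{k'}$ with non-empty interior, $k'\le k$, a linear map $\pi:\R^{k'}\to\R^2$ and a continuous path $\sigma:[0,\epsilon]\to S$ such that
\[
\sigma(0)=0,\qquad\pi\circ\sigma=\gamma,\qquad f_s\circ\pi\ge0\mbox{ on }S\mbox{ for }0<s<\epsilon.
\]
\end{lemma}

{\bf Proof:}
Denote the unit node by $*$, and the terminal nodes and the distinguished node by their labels $0,\nu,\mu$. With all weights equal to $\frac12$, column $*$ of $(I-T)^{-1}$ gives, after scaling, rational numbers $r_i$ with $r_0=r_\nu=0$, $r_\mu=1$, and $2r_i=r_{i^-}+r_{i^+}$ for all inner $i\ne*$. Put $w_i(t)=t^{a_i}e(t)^{r_i}$. Then $w_0=1$, $(w_\mu,w_\nu)=\gamma$, and $w_i^2=w_{i^-}w_{i^+}$ for these $i$.

Introduce a variable $z_i$ for each node, with $z_0=1$. For inner $i\ne*$ impose
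\[
\begin{bmatrix}z_{i^-}&z_i\\z_i&z_{i^+}\end{bmatrix}\succeq0.
\]
The two components of $(w_*/w_{*^-},\,w_{*^+}/w_{*^-})$ are analytic, of orders one and two. For $t\in[0,\epsilon]$ this arc is the graph of an increasing function through the origin with positive second derivative. Require $(z_{*^-},z_*,z_{*^+})$ to lie in the cone over its convex hull. By Lemma \ref{regular} and the appendix, this costs one more variable, which can be chosen continuous along $z=w(t)$. We have defined a spectrahedron $S$ and a path $\sigma$ in it.

Fix $s\in(0,\epsilon)$ and let $\bar z_i=z_i/w_i(s)$. For every inner node, the tangent at $t=s$ to the corresponding constraint is an inequality
\[
\bar z_i\le c_i^-\bar z_{i^-}+c_i^+\bar z_{i^+},\qquad c_i^\pm>0,\quad c_i^-+c_i^+=1,
\]
valid on $S$. Combine these inequalities using row $\mu$ of $(I-T)^{-1}$ for the weights $c_i^\pm$. We get $\bar z_\mu\le c+c'\bar z_\nu$. This inequality in $(z_\mu,z_\nu)$ holds along $\gamma$ and is tight at $\gamma(s)$, so it is $f_s\ge0$.

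Finally let $\pi=(z_\mu,z_\nu)$, and take coordinates on the affine hull of $S$ centered at $\sigma(0)$. $\Box$

\medskip
{\bf Proof of the upper bound in Theorem \ref{degree}:}
Call a curved half-branch special if its type is not $(1,2)$. Let $k$ be the bound of Lemma \ref{scheme}. We show that all special half-branches of the same orientation, clockwise or counterclockwise, can share $k$ liftings $y$.

For each of them, take adapted coordinates with $0\le x_2\le1$ on $\cP$, the data of Lemma \ref{local}, and an interior point $\kappa$ of $S$ with $(\pi\kappa)_2\le\frac12$. Let $0<\delta<\epsilon'<\epsilon$, and let $\theta$ be the slope of $\gamma$ at $\delta$. Let $y'$ consist of the first $k'$ entries of $y$. Impose
\begin{equation}\label{share}
\zeta:=y'+x_2\kappa\in S,\qquad v:=x-\pi\zeta,\quad v_2\ge0,\quad v_2\ge\theta v_1.
\end{equation}
For $0<s\le\delta$ the linear part of $f_s$ is non-negative at $v$, so (\ref{share}) implies $f_s(x)\ge0$. Put $U=\gamma([0,\epsilon'])$. We check feasibility at three kinds of points.

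(i) If $x=\gamma(t)\in U$, then $\zeta=\sigma(\min(t,\delta))$ is feasible, by convexity of the arc. The corresponding $y$, completed by zeros, tends to $0$ with $\epsilon'$, uniformly in $t$ and $\delta$.

(ii) An extreme point outside $U$ lies on the other side of the chord of $U$, so $x_1\le Cx_2$ with $C$ depending on $\epsilon'$. For $y=0$ we have $\zeta\in S$, $v_2\ge x_2/2$ and $v_1\le C'x_2$. So $y=0$ is feasible once $\delta$ is small.

(iii) The origin of any other special half-branch of the same orientation has $x_2>0$. Otherwise it would be the far end of an edge on $x_2=0$, and the half-branch would run along that edge. So $x_2\ge c>0$ on the arcs $U$ of the other half-branches, for all small $\epsilon'$. Hence there is $r>0$, independent of $\epsilon'$ and $\delta$, such that $\|y\|\le r$ gives $\zeta=x_2(\kappa+y'/x_2)\in S$ and $v_2\ge c/4$ at these points. All these $y$ are feasible once $\delta$ is small.

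Choose $\epsilon'$ so that the arcs $U$ are disjoint and all vectors in (i) have norm at most the smallest $r$. Then choose $\delta$. Lift the points of each $U$ as in (i), and all other extreme points by $y=0$. These lifts satisfy (\ref{share}) for all half-branches of the given orientation at once. By convexity, every point of $\cP$ has a feasible lift.

Now enlarge $\cP$ to $\cP'$ by replacing each special arc $\gamma([0,\delta])$ with the two tangent segments at its ends. By Lemma \ref{regular}, $m(\cP')\le1$. Inside $\cP'$, the set $\cP$ is defined by the inequalities $f_s\ge0$, $0<s\le\delta$, of the special half-branches. With separate liftings for the two orientations, we get $m(\cP)\le2k+1$. $\Box$

\subsection{Lower bound}

The factor two cannot be avoided when two arcs with close exponents meet tangentially.

\begin{lemma}\label{lower}
Suppose that near the origin $\partial\cP$ consists of the arcs $(\chi_j(t),t)$, $t\ge0$, $j=1,2$, where $\chi_1\sim c_1t^{\beta_1}$ and $\chi_2\sim-c_2t^{\beta_2}$, with $c_j>0$ and rational $\beta_j\in(0,1)$. Let $m=m(\cP)$ and $\eta=|\beta_1-\beta_2|$. Then each $\beta_j$ has denominator at most $2^{m+1}$, and either $\eta=0$ or $\eta\ge2^{-m-3}$.
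\end{lemma}

{\bf Proof:}
Take a representation $A\succeq0$ with $m$ liftings. Restricting to the affine hull of the spectrahedron and removing the common kernel of $A$, we make it strictly feasible. Choose semialgebraic lifts $\Gamma_j(t)$ of the two arcs. For small $t>0$ they are Puiseux series, possibly with poles. Put $M_j(t)=A(\Gamma_j(t))$.

The affine functions on $\R^{m+2}$ form a space of dimension $m+3$. So their finite orders along $\Gamma_j$ form a set $\Omega_j$ with at most $m+3$ elements. The same holds for the set $\Omega$ of finite values of the minimum of the two orders.

{\em A scaling estimate.}
Let $M(t)\succeq0$ be a matrix of Puiseux series. The sets $\{v:\mathrm{ord}\,v^TMv\ge a\}$ form a flag of real subspaces. Take a basis adapted to this flag, let $a_i=\mathrm{ord}\,M_{ii}$, and drop the zero rows and columns. As $s\to0$, uniformly for $\tau\in[1,2]$,
\[
s^{-(a_i+a_j)/2}M_{ij}(s\tau)\to K_{ij}\,\tau^{(a_i+a_j)/2},\qquad K\succeq0.
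\]
The integral of the limit matrix over $[1,2]$ is positive definite. Indeed, if $v$ is in its kernel, then $(v_i\tau^{a_i/2})_i\in\ker K$ for all $\tau$. So the part $v^a$ of $v$ supported on $\{i:a_i=a\}$ is in $\ker K$. Then $(v^a)^TMv^a$ has order greater than $a$, which in an adapted basis forces $v^a=0$. By integration it follows that, for matrices $Y(s)\succeq0$,
\begin{equation}\label{scale}
\mathrm{trace}(Y(s)M(s\tau))=O(s^\omega)\mbox{ on }[1,2]
\quad\Longrightarrow\quad Y_{ii}(s)=O(s^{\omega-a_i}).
\end{equation}

{\em A scheme for each arc.}
The tangent to the first arc at $t=s$ is $f=x_2-s-(x_1-\chi_1(s))/\chi_1'(s)$. By semidefinite duality, $f=\mathrm{trace}(Y(s)A)$ on the spectrahedron, with $Y(s)\succeq0$. At the parameter $s\tau$, the value of $f$ is $O(s^{1-\eta})$ on the second arc. On the first arc it is $sF(\tau)+o(s)$, where
\[
F(\tau)=(1/\beta_1-1)-\tau^{\beta_1}/\beta_1+\tau.
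\]
Any two flags have a common adapted basis. Take one for $M_1$ and $M_1+M_2$, with diagonal orders $a_i$ and $a_i'\le a_i$. When $a_i$ is finite, we have $a_i\in\Omega_1$ and $a_i'\in\Omega$, and (\ref{scale}) gives
\begin{equation}\label{two}
Y_{ii}(s)=O(s^{1-a_i}),\qquad Y_{ii}(s)=O(s^{1-\eta-a_i'}).
\end{equation}
So along a sequence $s\to0$, the numbers $s^{(a_i+a_j)/2-1}Y_{ij}(s)$ converge to the entries of a matrix $\bar Y\succeq0$. With $K$ the limit matrix of $M_1$,
\[
F(\tau)=\sum_{a,b}G_{ab}\,\tau^{(a+b)/2},\qquad
G_{ab}=\sum_{a_i=a,\;a_j=b}K_{ij}\bar Y_{ij},
\]
and $G\succeq0$ by Schur's product theorem.

Let $\cT_1=\{a:G_{aa}>0\}\cup\{\beta_1\}\subset\Omega_1$. The extreme exponents of the sum cannot cancel, so the extreme elements of $\cT_1$ are 0 and 1. For any other $a\in\cT_1$, the coefficient of $\tau^a$ in $F$ is less than $G_{aa}$. An off-diagonal term must then contribute, so $a$ is the midpoint of two distinct elements of $\cT_1$. Thus $\cT_1$ is a scheme on $[0,1]$. Moreover,
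\begin{equation}\label{near}
[a-\eta,a]\cap\Omega\ne\emptyset\quad\mbox{for all }a\in\cT_1.
\end{equation}
For $a=\beta_1$, use the function $x_1$. Otherwise $\bar Y_{ii}>0$ for some $i$ with $a_i=a$, and (\ref{two}) gives $a_i'\ge a-\eta$. In the same way the second arc gives a scheme $\cT_2\subset\Omega_2$ which contains $\beta_2$ and satisfies (\ref{near}).

{\em Denominators.}
Consider equations (\ref{average}) on a set $U$ of inner nodes, with prescribed values at the other nodes. Their matrix $2(I-T_U)$ is integral, with determinant
\[
2^{|U|}\exp\Big(-\sum_{k\ge1}\mathrm{trace}(T_U^k)/k\Big)\in(0,2^{|U|}],
\]
compare \cite[Theorem 11]{w}. Their unique solution consists of convex combinations of the prescribed values. In particular $\cT_j\subset\Delta_j^{-1}{\mathbb Z}$ for a positive integer $\Delta_j\le2^{|\cT_j|-2}\le2^{m+1}$. This proves the first claim.

Suppose that $0<\eta<2^{-m-3}$. Let $U$ be the set of elements of $\cT_2$ at distance more than $\eta$ from $\cT_1$. Any two points of $\cT_1\cup U$ are more than $\eta$ apart, so (\ref{near}) gives $|\cT_1|+|U|\le m+3$.

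For $a\in\cT_2\setminus U$, let $\tilde a$ be the nearest point of $\cT_1$. Extend $\tilde a$ to $U$ by solving the equations (\ref{average}) of $\cT_2$ on $U$. Then $|\tilde a-a|\le\eta$ on all of $\cT_2$. All the $\tilde a$ lie in $\Delta^{-1}{\mathbb Z}$, for a multiple $\Delta$ of $\Delta_1$ with $\Delta\le2^{|\cT_1|-2+|U|}\le2^{m+1}$. The $\tilde a$ satisfy every equation (\ref{average}) of $\cT_2$ up to an error of at most $4\eta<1/\Delta$, hence exactly. They agree with $a$ at 0 and 1, so $\tilde a=a$ by uniqueness. Thus $\beta_1,\beta_2\in\Delta^{-1}{\mathbb Z}$ and $\eta\ge1/\Delta$, a contradiction. $\Box$

\medskip
{\bf Proof of the lower bound in Theorem \ref{degree}:}
For even $n\ge2$, consider the polynomial of degree $3n+4$
\[
p=\big(x_1^n+(x_2-1)^2-1\big)\,\big((x_2-x_1^{n+1})^2-x_1^{2n+3}(1-x_1)\big).
\]
The real zeros of the second factor are the points $x_2=x_1^{n+1}(1\pm\sqrt{x_1(1-x_1)})$ with $0\le x_1\le1$. So $\cC$ is compact, and $x_2>0$ on $\cC$ except at the origin. Near the origin, the lower envelope of $\cC$ is convex, with $x_2\sim x_1^{n+1}$ on the right and $x_2\sim x_1^n/2$ on the left. It is therefore part of $\partial\cP$. Lemma \ref{lower} with $\eta=1/(n(n+1))$ gives $m_{3n+4}\ge2\log_2n-3$. $\Box$

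\subsection{Fermat revisited}

For $p=1-x_1^d-x_2^d$ with $d$ even, the first claim of Lemma \ref{lower} gives $m(\cP)\ge\log_2d-1$. The Fermat sextic thus needs at least two liftings, and Theorem \ref{quartic} does not extend to degree six.

\section{Conclusion}

The closed convex hull of any plane quartic is the projection of a spectrahedron in $\R^3$. In degree $d$, the number of liftings needed in the worst case is asymptotic to $2\log_2d$.

Earlier general results concern existence and block size. Helton and Nie \cite{hn} proved representability under curvature assumptions. Scheiderer treated compact curves of genus one by relaxations whose order grows without bound along certain degenerations \cite{s11}. He then treated all curves \cite{s18}, and showed that blocks of size two suffice in the plane \cite{s21}. The last paper already works one branch at a time, with the tangent viewed as a function of two parameters.

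The closest precedent for Lemma \ref{kernel} is the proof reported by Kummer and Netzer \cite{kn} that the cones of strictly hyperbolic polynomials are spectrahedral. It reads an LMI off the coefficient matrix of a two-point kernel, factors out a prescribed zero, and applies the multiplier theorem of Quillen \cite{q} and Catlin--D'Angelo \cite{cd}. Our Step 2 is a local substitute for that theorem, and Step 3 is the classical shorting of an operator \cite{at}. Absorbing the tail with an ellipsoid is what lets us dispense with hyperbolicity and smoothness.

Chains of 2-by-2 blocks for rational powers are standard \cite{bn}. Wang \cite{w} found their minimal length using mediated sets. Lemma \ref{lower} applies to arbitrary LMIs, starting from the factorization of tangent inequalities used in \cite{gpt}. The dyadic trees in Lemma \ref{scheme} are those of Knuth and Yao \cite{ky}.

We do not know whether one lifting can be achieved for all quartics with matrices of bounded size. Nor do we know whether the error term in the upper bound of Theorem \ref{degree} can be replaced by a constant.

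\section*{Appendix}

Let $\cP$ be a closed convex plane set with non-empty interior and containing no line. The closed cone $\mathcal K\subset\R^3$ generated by $\{1\}\times\cP$ is pointed, so it has a compact affine section $\cP'$.

Homogenize a representation of $\cP'$ and require the homogenizing variable to be non-negative. The solutions at which this variable vanishes are recession directions of the spectrahedron. They project to zero because $\cP'$ is compact. So we obtain a representation of $\mathcal K$, and of each of its affine sections, with the same number of liftings. In particular $m(\cP)\le m(\cP')$.

If $\cP=\overline{\mathrm{conv}}\:\cC$, then $\cP'$ is the convex hull of the closure $\cC'$ of the image of $\cC$. The projective curve has finitely many points on the original line at infinity. Hence $\cC'$ contains all but finitely many of its real points. Since $\cC'$ is compact, the missing points are isolated.

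\begin{thebibliography}{99}

\bibitem{at} W. N. Anderson, G. E. Trapp. Shorted operators II. SIAM J. Appl. Math. 28, 1975.

\bibitem{bn} A. Ben-Tal, A. Nemirovski. Lectures on modern convex optimization. SIAM, 2001.

\bibitem{cd} D. W. Catlin, J. P. D'Angelo. Positivity conditions for bihomogeneous polynomials. Math. Res. Lett. 4, 1997.

\bibitem{gpt} J. Gouveia, P. A. Parrilo, R. R. Thomas. Lifts of convex sets and cone factorizations. Math. Oper. Res. 38, 2013.

\bibitem{hn} J. W. Helton, J. Nie. Semidefinite representation of convex sets. Math. Program. 122, 2010.

\bibitem{hv} J. W. Helton, V. Vinnikov. Linear matrix inequality representation of sets. Comm. Pure Appl. Math. 60, 2007.

\bibitem{he} D. Henrion. On semidefinite representations of plane quartics. arXiv:0809.1826, 2008.

\bibitem{ky} D. E. Knuth, A. C. Yao. The complexity of nonuniform random number generation. In Algorithms and complexity, Academic Press, 1976.

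\bibitem{kn} M. Kummer, T. Netzer. The generalized Lax conjecture for strictly hyperbolic polynomials. arXiv:2609.24542, 2026.

\bibitem{l} J. B. Lasserre. Convex sets with semidefinite representation. Math. Program. 120, 2009.

\bibitem{q} D. G. Quillen. On the representation of Hermitian forms as sums of squares. Invent. Math. 5, 1968.

\bibitem{r} B. Reznick. Forms derived from the arithmetic-geometric inequality. Math. Ann. 283, 1989.

\bibitem{s11} C. Scheiderer. Convex hulls of curves of genus one. Adv. Math. 228, 2011.

\bibitem{s18} C. Scheiderer. Semidefinite representation for convex hulls of real algebraic curves. SIAM J. Appl. Algebra Geom. 2, 2018.

\bibitem{s21} C. Scheiderer. Second-order cone representation for convex sets in the plane. SIAM J. Appl. Algebra Geom. 5, 2021.

\bibitem{w} J. Wang. Weighted geometric mean, minimum mediated set, and optimal simple second-order cone representation. arXiv:2206.05924, 2022.

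\bibitem{y} A. C. Yao. On the evaluation of powers. SIAM J. Comput. 5, 1976.

\end{thebibliography}

\end{document}
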